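# A Worst-Case Communication Bound of $2^{n/3-o(n)}$ for Learning Potential Games in a Distributed Setting

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much communication $n$ networked players need in order to learn a pure or mixed Nash equilibrium of an exact potential game. Each player has two actions and knows only her own utility function, whose values are $O(n)$-bit integers. On every communication graph, a randomized algorithm that comes within distance $1/2$ of the equilibrium set must transmit $2^{n/3-o(n)}$ bits in the worst case, even if the equilibrium is unique. The previous published bound was $2^{\Omega(\sqrt n)}$. No cut of the network accounts for this cost: however the players are merged into two teams, $2^{n/4}\mathrm{poly}(n)$ bits between the teams suffice. The bound also holds for quantum messages without prior entanglement, where the exponent $1/3$ is optimal. For classical messages the exponent lies between $1/3$ and $1/2$. It equals $1/2$ under the unproved hypothesis that multiparty unique disjointness needs nearly linear communication.**

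***Index Terms*—Potential Games, Distributed Learning, Nash Equilibrium, Communication Complexity**

## I. Introduction

Potential games [1] are a standard model of multi-agent coordination, largely because simple rules such as fictitious play (FP) [2] converge in them. Swenson, Kar and Xavier [3] showed that convergence survives tight limits on each round of play. In their algorithm, D-CESFP, a player draws one sample per round and talks only to her neighbors in a graph. The distance from the empirical distribution to the set of Nash equilibria still tends to zero.

That result bounds the cost of one round. In this paper we study the total communication needed to get close to an equilibrium, by any algorithm.

FP itself can be exponentially slow [4]. Bounds that cover every algorithm come from communication complexity [5]. For potential games with $n$ two-action players, Babichenko, Dobzinski and Nisan [6] proved that finding a *pure* equilibrium takes $2^{cn}$ bits for some $c>0$. When mixed equilibria are allowed, as they are in FP, Babichenko and Rubinstein [7] proved a bound of $2^{\Omega(\sqrt n)}$. They left the gap to $2^{O(n)}$ open.

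Both proofs merge the players into two teams. As Section IV shows, no such argument can pass $2^{n/4}\mathrm{poly}(n)$. The reason is that the players' knowledge overlaps: every term of the potential that involves both teams is known to both. One might therefore hope that a network can exploit this overlap and do as well as its hardest cut.

The main contribution of this paper is to show that it cannot. With one node per player, learning requires $2^{n/3-o(n)}$ bits in the worst case (Theorem 1). The cost in this setting is therefore $2^{\Theta(n)}$, and it is exponentially larger than the cost of any cut. For quantum messages the exponent is exact. For classical messages we do not determine the exponent unconditionally, but we show that it is $1/2$ if the known bound for multiparty disjointness can be made nearly linear (Theorem 2).

The proof embeds a number-on-the-forehead problem [8] in a potential game. Its central tool is a counter that uses almost one player per bit, can be read while any one group of players is ignored, and creates no unwanted mixed equilibria. Several other ingredients are borrowed. Hiding a rising path in a landscape that leads back to its start follows [7], [9]. Players who report private data appear in [6], [7], and alternating between two sets of them is from [7]. The use of parallel paths and randomly self-reducible encodings follows [10].

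Section II fixes notation, and Section III describes the network model. Section IV gives upper bounds. Section V constructs the hard games and proves the main results, using lemmas proved in Section VI. Section VII concludes.

## II. Preliminaries

The players are $N=\{1,\dots,n\}$. Each has action set $\{0,1\}$ and a utility $u_i:\{0,1\}^n\to\mathbb Z$. We assume $|u_i|\le 2^{C_0n}$, where $C_0$ is a sufficiently large absolute constant. The game is a *potential game* if there is a function $\phi$ such that, for every $i$, the difference $u_i-\phi$ does not depend on the action $y_i$. We write $NE$ for the set of mixed Nash equilibria and $d(p,NE)$ for the Euclidean distance to it. Logarithms are to base 2.

Let $F$ be a cost function on a cube $\{0,1\}^r$. A product distribution $p$ is *$\eta$-stable for $F$* if no player can lower the expectation of $F$ by more than $\eta$ by replacing an action in her support with her other action. In that case, the expected cost conditional on any action in the support is at most $\mathbb E_pF+\eta$. The Nash equilibria of a potential game are the $0$-stable profiles for $-\phi$.

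In the *number-on-the-forehead* (NOF) model there are $k$ parties and $k$ inputs, and party $j$ sees every input except the $j$-th. Let $\mathrm{CC}$ denote the communication needed to answer with probability at least $2/3$, using shared random coins. We use two problems whose inputs are the rows of a $k\times m$ binary matrix.

- $\mathrm{GIP}_{k,m}$ asks for the parity of the number of all-ones columns.
- $\mathrm{UDISJ}_{k,m}$ asks whether there is an all-ones column, given that there is at most one.

For an absolute constant $c$,

$$\mathrm{CC}(\mathrm{GIP}_{k,m})\ge 2^{-ck}m-k^c,\qquad \mathrm{CC}(\mathrm{UDISJ}_{k,m})\ge 2^{-ck}\sqrt m-k^c. \tag{1}$$

The first bound is due to Babai, Nisan and Szegedy [11] and the second to Sherstov [12]. Both also hold for quantum protocols without prior entanglement [12], [13].

## III. Distributed Setup

We use the network model of [3], with an explicit limit on message length.

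**A. 1.** *The players are the vertices of a known connected graph $G$. Player $i$ is given $u_i$ and no other information about the game. Local computation and shared random coins are free.*

**A. 2.** *In each round, each player sends one message of $B$ bits to each neighbor. Players observe nothing else about one another.*

**A. 3.** *After a fixed number $t$ of rounds, each player $i$ outputs a mixed strategy $p_i$.*

An algorithm *learns* a game if $d(p,NE)<1/2$ with probability at least $2/3$. Its *cost* is $tB$, which is within a factor $n^2$ of the total number of bits sent. In a *quantum* algorithm the messages consist of $B$ qubits, and the players start without entanglement.

## IV. Learning by Sampling and Improvement

The following upper bounds adapt the local search algorithms of Aldous [14] and Aaronson [15].

**Proposition 1.** *In every potential game, a pure equilibrium can be found with probability at least $2/3$*

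*(i) at classical cost $2^{n/2}\mathrm{poly}(n)$;*

*(ii) at quantum cost $2^{n/3}\mathrm{poly}(n)$;*

*(iii) with $2^{n/4}\mathrm{poly}(n)$ classical bits, if the players are divided arbitrarily into two teams and each team is merged into one node.*

*Proof.* Normalize $\phi(0)=0$. Then

$$\phi(y)=\sum_{i}\big[u_i(y_1,\dots,y_i,0,\dots,0)-u_i(y_1,\dots,y_{i-1},0,\dots,0)\big].$$

Thus a leader can evaluate $\phi(y)$ over a spanning tree at cost $\mathrm{poly}(n)$.

Draw $m$ uniform profiles and keep the one with the largest potential. With probability at least $1-e^{-3}$, at most $3\cdot2^n/m$ profiles have strictly larger potential. Successive unilateral improvements then reach an equilibrium within that many steps. Taking $m=\lceil2^{n/2}\rceil$ proves (i).

The evaluation can also be performed in superposition, as in [16]. The best sample can then be found with probability $0.9$ using $O(\sqrt m)$ evaluations [17]. Taking $m=\lceil 2^{2n/3}\rceil$ proves (ii).

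For (iii), let $S$ be the smaller team. It knows $\phi(y_S,0)$, and the other team knows $\phi(y_S,\cdot)-\phi(y_S,0)$. Together they can evaluate $\max_{y'}\phi(y_S,y')$ with $\mathrm{poly}(n)$ bits. Apply the method of (i) to this function of at most $n/2$ bits. A local maximum, together with a maximizing $y'$, is an equilibrium. □

## V. The Cost of Distributed Learning

### A. Construction Setup

Fix integers $6\le k\le n^{1/4}$ and $1\le\tau,\omega\le n$. Put

$$T=2^\tau,\qquad \lambda=\lceil n^{1/4}\rceil,\qquad \ell=2^\lambda,\qquad d=\lceil(\omega+1)/\lambda\rceil+1.$$

We first define an NOF problem whose answer the equilibrium will reveal.

A *route* is a sequence $v=(v_0,\dots,v_T)$ in $\{0,\dots,\ell-1\}^d$ with $v_0=0$. It is traversed in $Td$ *slots*. Slot $(u-1)d+i$ changes coordinate $i$ from $v_{u-1,i}$ to $v_{u,i}$ and leaves the other coordinates fixed.

A *cell* is a slot together with values for its $d-1$ fixed coordinates, so a route uses one cell per slot. The table $\mathrm{Tab}(v)$ gives each used cell the $(2\lambda+1)$-bit label $(1,v_{u-1,i},v_{u,i})$. Every other cell has the zero label. The same definition applies to sequences with $v_0\neq0$.

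Fix a prime field $\mathbb F$ with $k<|\mathbb F|\le2k$. A *sharing* of a bit $z$ is a $k$-tuple of matrices in $\mathbb F^{2\times k}$ whose sum has exactly one zero entry, located in row $z\in\{0,1\}$. Take a sharing of every bit of a table, and let $a_j$ list all the $j$-th shares. The part $a_j(e)$ belonging to a cell $e$ has $\mu=O(\lambda k\log k)$ bits.

In the *route problem*, the NOF inputs $a_1,\dots,a_k$ share the table of some route $v$, and the parties must announce $v_T$.

### B. Counters

Distinct points $w_0,\dots,w_L\in\{0,1\}^r$ form an *induced path* if $w_c$ and $w_{c'}$ are adjacent exactly when $|c-c'|=1$. Let $o(x)$ equal $1$ off the path and $0$ on it.

The *box* $Q_c$ is the smallest subcube containing $w_c$ and its neighbors on the path. If $0<c<L$, the box has a fourth point, its *corner*, which is off the path. A product distribution *sits at $c$* if it is supported on $Q_c$ and gives $w_c$ positive probability.

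A *counter of range $L$* consists of $r$ players with joint action $x$, two control players with actions $b_1,b_2$, an induced path of length $L$, and an integer cost $\Psi(x,b_1,b_2)$. Lemmas 3 and 6 provide counters with the following properties.

**(C1)** $r\le(1+6/k)\log L+O(\log(k\log L))$ and $0\le\Psi\le(rL)^{O(1)}$.

**(C2)** The $r$ coordinates are divided into $k$ classes. If $w_c$ and $w_{c'}$ differ in at most two coordinates outside one class, then $|c-c'|\le2r$.

**(C3)** $\Psi(x,0,0)=2A\,o(x)$ for some $A\ge1$. In every $1$-stable profile for $\Psi$, the control actions are surely $0$ and $x$ sits at some $c$.

The *reading* of $x$ is the index of a path point nearest to $x$ in Hamming distance. The *$j$-blind reading* is defined in the same way, ignoring the coordinates of class $j$. Ties go to the smallest index.

Every point of $Q_c$ is within distance one of $w_{c-1}$, $w_c$ or $w_{c+1}$. By (C2), all of its readings are therefore within $2r+1$ of $c$.

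### C. The Game

Put $\kappa=3n$, $\sigma=30\kappa$, $L_0=Td\sigma\ell$ and $M=d\sigma\ell+1$.

*Players.* The players form groups $N_1,\dots,N_k$ as follows.

(i) There is one clock counter of range $L_0$, and there are $d$ location counters of range $\sigma\ell$. Class $j$ of each counter belongs to $N_j$.

(ii) For each $j$ and each parity $\pi\in\{0,1\}$, a register $R_{j,\pi}$ of $\mu$ players belongs to $N_{j+1}$, where $N_{k+1}=N_1$.

(iii) Any remaining players are idle. Idle players and control players belong to $N_1$.

We have $d\lambda\le\omega+2\lambda+1$ and $d=O(n^{3/4})$. The registers use $O(k^2\lambda\log k)$ players. By (C1), there is an absolute constant $C'$ such that $n$ players suffice whenever

$$(1+6/k)(\tau+\omega)\le n-C'n^{3/4}\log n. \tag{2}$$

Let $\xi=(h,s)$ be the vector of readings, with clock value $h$ and location $s\in\{0,\dots,\sigma\ell\}^d$. Let $\xi^j$ be the vector of $j$-blind readings.

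*Landscape.* Slot $g$ occupies the clock values in $((g-1)\sigma\ell,\,g\sigma\ell]$. A route defines a curve $\gamma(h)$ with $\gamma(0)=0$. During slot $(u-1)d+i$, coordinate $i$ of the curve moves at unit speed from $\sigma v_{u-1,i}$ to $\sigma v_{u,i}$ and then waits. With $\mathrm{gap}(\xi)=\|s-\gamma(h)\|_\infty$, set

$$H(\xi)=\begin{cases} Mh-\|s-\gamma(h)\|_1, & h=0\ \text{ or }\ \mathrm{gap}(\xi)\le4\kappa,\\ -Mh-\|s-\gamma(h)\|_1, & h>0\ \text{ and }\ 4\kappa<\mathrm{gap}(\xi)\le8\kappa,\\ -Mh, & \text{otherwise.}\end{cases} \tag{3}$$

The players do not know the route, so the game uses a surrogate $\hat H$ computed from the registers.

For a cell $e$ with fixed coordinate values $e_i$, let $\mathrm{dist}(\xi,e)$ be the maximum of the numbers $|s_i-\sigma e_i|$ and the distance from $h$ to the slot of $e$. This function is $1$-Lipschitz in the maximum norm. Distinct cells whose slots have the same parity satisfy

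$$\mathrm{dist}(\xi,e)+\mathrm{dist}(\xi,e')\ge\sigma=30\kappa. \tag{4}$$

If $h=0$, put $\hat H=-\|s\|_1$. Otherwise, let $\pi$ be the parity of the slot containing $h$. If a cell $e$ of that slot has $\mathrm{dist}(\xi,e)\le8\kappa$, the registers $R_{1,\pi},\dots,R_{k,\pi}$ are *consulted about $e$*. If they share a label beginning with $1$, then $e$ and this label specify a value of $\gamma(h)$, and $\hat H$ is given by (3) with that value. In all remaining cases, $\hat H=-Mh$.

The function $\hat H$ does not depend on the inputs, and $|\hat H|\le M(L_0+1)$. It equals $H$ provided that any consulted registers hold the true shares of the cell in question.

*Penalties.* For each $j$ and $\pi$, look for a cell $e$ of parity $\pi$ with $\mathrm{dist}(\xi^j,e)\le14\kappa$. By (4), there is at most one. The *target* of $R_{j,\pi}$ is $a_j(e)$ if this cell exists, and the zero string otherwise. Each bit that disagrees with the target is charged $K_2$ if the cell exists and $\mathrm{dist}(\xi^j,e)\le10\kappa$, and is charged $1$ otherwise. Let $P_j$ be the total charge on $R_{j,0}$ and $R_{j,1}$.

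*Utilities.* Set $K_1=2k\mu+1$, $K_2=2K_1M(L_0+1)+1$ and $K_3=K_1K_2+n+1$. Define

$$V=K_1\hat H-\sum_{j}P_j-\sum_{i\text{ idle}}y_i,\qquad \phi=V-K_3\sum_{\text{counters}}\Psi,\qquad u_i=\phi+P_j\quad(i\in N_j). \tag{5}$$

The penalty $P_j$ does not depend on the actions of $N_j$, so $\phi$ is a potential. The input $a_j$ enters $\phi$ only through $P_j$, so **the utilities of group $N_j$ do not depend on $a_j$**. All utilities are integers of size $2^{O(n)}$, and $\max V-\min V\le K_3-1$.

### D. Main Result

Let $\mathcal P_n$ be the class of potential games, as in Section II, that have exactly one Nash equilibrium. This equilibrium is necessarily pure.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all large $n$ and every connected graph $G$. If a classical or quantum algorithm satisfies **A.1**–**A.3** and learns every game in $\mathcal P_n$, then*

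$$tB\ \ge\ 2^{\,n/3-Cn^{3/4}\log n}.$$

*In particular, the optimal quantum cost is $2^{n/3+o(n)}$.*

*Proof.* We use the algorithm to solve the route problem. Given inputs $a_1,\dots,a_k$, form the game (5). Party $j$ knows the utilities of $N_j$, so it can simulate those players. The whole simulation uses at most $n^2tB$ bits or qubits. The parties then announce the more likely action of each player under her output strategy.

By Lemma 7, the game belongs to $\mathcal P_n$, and the location counters read $\sigma v_T$ at its equilibrium. If $d(p,NE)<1/2$, the announced profile is that equilibrium. The parties therefore find $v_T$ with probability at least $2/3$. By Lemma 2,

$$n^2tB+n=\Omega\Big(\min\big\{\mathrm{CC}(\mathrm{GIP}_{k,2^\tau}),\ \mathrm{CC}(\mathrm{UDISJ}_{k,2^\omega})\big\}\Big) \tag{6}$$

whenever (2) holds.

Take $k=\lfloor n^{1/4}\rfloor$ and $\omega=2\tau$, with $\tau$ as large as (2) allows. Then $\tau=n/3-O(n^{3/4}\log n)$. By (1), both terms in (6) are at least $2^{\tau-O(k)}$, which proves the bound. The last statement follows from Proposition 1(ii). □

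**Theorem 2.** *Let $\nu\in[1/2,1]$. Suppose that classical protocols satisfy $\mathrm{CC}(\mathrm{UDISJ}_{k,m})\ge m^{\nu-o(1)}$ for every fixed $k$. Then every classical algorithm as in Theorem 1 has cost at least $2^{\nu n/(1+\nu)-o(n)}$. If the hypothesis holds with $\nu=1$, the optimal classical cost is $2^{n/2+o(n)}$.*

*Proof.* Fix $k\ge6$ and take $\tau=\lceil\nu\omega\rceil$, with $\omega$ as large as (2) allows. By (1) and (6),

$$\log(tB)\ge\frac{\nu n}{(1+\nu)(1+6/k)}-o(n).$$

Since $k$ is arbitrary, the bound follows. Proposition 1(i) matches it when $\nu=1$. □

### E. Discussion

Theorem 1 applies to D-CESFP even though that algorithm sends real numbers. For any graph and weights, its belief estimates are fixed functions of the past actions. It can therefore be simulated on the complete graph with $B=1$, by having each player announce her action. The same is true of any rule in which a player uses only her own utility and the history of play. In the worst case, such a rule needs $2^{n/3-o(n)}$ rounds to bring the empirical distribution within distance $1/2$ of $NE$.

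The criterion here is distance to the equilibrium set, as in [3]. The bound also holds if the goal is a profile at which no player can gain more than $\epsilon=2^{-C_0n}/(64n)$. In such a profile, an action that loses more than $1/4$ has probability at most $4\epsilon$. Deleting these actions gives a $1/2$-stable profile, and Lemma 7 identifies that profile with the equilibrium. The bound does not extend to an allowed gain that is a constant fraction of the utility range, since $O(n)$ improvement steps then suffice.

## VI. Intermediate Results

### A. The Route Problem

The first lemma is a randomized encoding of the kind used in [10], [18].

**Lemma 1.** *Let $f:\{0,1\}\to\{0,1\}$ and $x\in\{0,1\}^k$. A uniformly random sharing of $f(x_1\wedge\dots\wedge x_k)$ can be generated so that share $j$ depends only on $x_j$ and shared coins.*

*Proof.* Constant $f$ is immediate, and negation swaps the two rows. So let $f$ be the identity. With $X=\sum_jx_j$, form the matrix over $\mathbb F$ whose rows $0$ and $1$ are

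$$(X,\,X-1,\,\dots,\,X-k+1)\qquad\text{and}\qquad(X-k,\,1,\,\dots,\,1).$$

It has exactly one zero, and this zero is in the correct row. The matrix is affine in $x$, so it is a sum of $k$ matrices of which the $j$-th depends only on $x_j$.

Permute each row at random, and multiply each entry by an independent uniform nonzero scalar, using the same coins for all summands. Then add a uniform $k$-tuple of matrices with sum zero. The result is a uniform sharing. □

**Lemma 2.** *Any protocol that solves the route problem with probability at least $2/3$ has cost $\Omega(\min\{\mathrm{CC}(\mathrm{GIP}_{k,T}),\mathrm{CC}(\mathrm{UDISJ}_{k,2^\omega})\})$. This holds in both the classical and the quantum model.*

*Proof.* Write $\oplus$ for bitwise addition, and let

$$D=\{\delta\in\{0,\dots,\ell-1\}^d:\ \delta\ne0,\ \delta_1\oplus\dots\oplus\delta_d=0\}.$$

Then $|D|=\ell^{d-1}-1\ge2^\omega$. Distinct elements of $D\cup\{0\}$ differ in at least two coordinates. Hence the translates $v\oplus\delta$ of a route, for $\delta\in D\cup\{0\}$, use disjoint sets of cells.

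Put $\mathrm{Tab}(v,\delta)=\mathrm{Tab}(v)+\mathrm{Tab}(v\oplus\delta)$. This table contains a decoy beside the true route, so it is not a valid input. The protocol can still be run on it with the same communication budget. Let $\alpha$ be the probability that it outputs $v_T$ when $v$, $\delta$ and all sharings are independent and uniform.

*Case $\alpha\le0.6$.* Pad an instance of UDISJ with zero columns, and match its columns with $D$ at random. Let $z_\delta$ be the AND of column $\delta$. Draw a route $v$ with shared coins, and consider the table

$$\mathrm{Tab}(v)+\sum_{\delta\in D}z_\delta\,\mathrm{Tab}(v\oplus\delta).$$

Each bit is a function of at most one $z_\delta$. By Lemma 1, the parties can generate independent uniform sharings of these bits without communication. The protocol outputs $v_T$ with probability at least $2/3$ if there is no all-ones column, and with probability $\alpha$ if there is one. A constant number of repetitions solves UDISJ.

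*Case $\alpha>0.6$.* Let $z_1,\dots,z_T$ be the column ANDs of an instance of GIP. Draw $v$ and $\delta$ with shared coins, and define

$$v'_u=v_u\oplus(z_1\oplus\dots\oplus z_u)\delta.$$

For each fixed $z$, the route $v'$ is uniform and independent of $\delta$. The $u$-th moves of $v'$ and $v'\oplus\delta$ are, in some order,

$$v_{u-1}\to v_u\oplus z_u\delta\qquad\text{and}\qquad v_{u-1}\oplus\delta\to v_u\oplus(1\oplus z_u)\delta.$$

Thus each bit of $\mathrm{Tab}(v',\delta)$ depends on only one $z_u$, and Lemma 1 applies again. With probability $\alpha$ the protocol outputs $v'_T$, which reveals $z_1\oplus\dots\oplus z_T$. A constant number of repetitions solves GIP. □

### B. Construction of Counters

**Lemma 3.** *For $k\ge6$ and $L\ge2$, there is an induced path of length $L$ that satisfies (C2) and the bound on $r$ in (C1).*

*Proof.* Let $\rho=\lceil\log(L+2)\rceil$. Let $g_0,\dots,g_{2^\rho-1}$ be a Gray code, that is, a list of all $\rho$-bit strings in which consecutive strings differ in one bit. Divide these $\rho$ data coordinates evenly among the $k$ classes.

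Call two distinct strings *confusable* if they differ in at most four coordinates outside one class. A string is confusable with fewer than $k2^{\lceil\rho/k\rceil}(\rho+1)^4$ others. Greedy coloring therefore gives a map $\chi$ into strings of $\rho/k+O(\log(k\rho))$ bits that separates every confusable pair. Append six check blocks of this length, placed in six different classes. The total length $r$ satisfies (C1).

Define a walk whose $u$-th *leg* goes from $(g_u,\chi(g_u),\dots,\chi(g_u))$ to the corresponding point for $g_{u+1}$. The leg flips the data bit and then corrects the blocks one after another, one bit at a time. It has at most $r$ steps. At each of its points, all blocks but at most one equal $\chi(g_u)$ or $\chi(g_{u+1})$.

Suppose a point of leg $u$ and a point of leg $u'$ differ in at most two coordinates outside class $j$. Discard the block in class $j$, if there is one. Also discard the at most two blocks that are being corrected, and the at most two other blocks in which the points differ.

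A block remains. It shows that $\chi(g_m)=\chi(g_{m'})$ for some $m\in\{u,u+1\}$ and $m'\in\{u',u'+1\}$. The strings $g_m$ and $g_{m'}$ differ in at most four coordinates outside class $j$. Hence $m=m'$, and so $|u-u'|\le1$.

Now take a shortest path between the ends of the walk, in the subgraph of the cube induced by the walk's points. A shortest path is induced. Adjacent points lie on equal or consecutive legs, so its length is at least $2^\rho-2\ge L$. Points on equal or consecutive legs are joined by at most $2r$ steps of the walk, which gives (C2). Keep the first $L$ steps. □

In the next three lemmas, $w_0,\dots,w_L$ is any induced path in $\{0,1\}^r$ with $L\ge2$.

**Lemma 4.** *Let $p$ be $\eta$-stable for the cost $o$, where $\eta\le1/4$. Suppose that $\theta:=\mathbb E_p\,o\le1/(100r^2)$. Then $p$ sits at some $c$, and $\theta\le\eta^2$.*

*Proof.* Let $w$ be a most likely point, and let $f_i\le1/2$ be the probability that bit $i$ differs from $w$. Order the bits so that $f_1\ge f_2\ge\cdots$.

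An induced path contains no square. Conditioning on all bits but the first two therefore gives $\theta\ge f_1f_2$. Hence $f_i\le1/(10r)$ for $i\ge2$, and $p(w)\ge0.45$. It follows that $w=w_c$ for some $c$.

Suppose $f_i>0$. Conditional on bit $i$ being flipped, the probability of being off the path is at most $\theta+\eta<0.45$. The other bits agree with $w_c$ with probability at least $0.45$. So flipping bit $i$ of $w_c$ gives a path point, which must be $w_{c-1}$ or $w_{c+1}$. Thus $p$ sits at $c$.

If at most one bit is random, then $\theta=0$. If bits $i$ and $i'$ are both random, restoring bit $i$ lowers the expected cost by $f_{i'}$, and conversely. Hence $\theta=f_if_{i'}\le\eta^2$. □

**Lemma 5.** *Let $p$ sit at $c$ and be $\eta$-stable for $F$, and let $c^*\in\{0,\dots,L\}$. Suppose $F$ falls by more than $\eta$ along every path edge in $Q_c$ directed toward $w_{c^*}$, and along every edge of $Q_c$ leaving the corner. Then $c=c^*$, and $p$ is the point mass at $w_{c^*}$.*

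*Proof.* Consider a path neighbor of $w_c$ whose index is farther from $c^*$ than $c$ is. The player who distinguishes this neighbor from $w_c$ gains more than $\eta$ by taking her action in $w_c$, whatever the others do within $Q_c$. She therefore takes that action surely.

If $c=c^*$, this proves the claim. Otherwise $p$ is supported on the edge from $w_c$ toward $w_{c^*}$. The player who moves along this edge gains more than $\eta$ by leaving $w_c$, which contradicts $p(w_c)>0$. □

The next lemma removes all equilibria far from the path. A distribution with appreciable mass off the path triggers a reset to $w_0$. An intermediate control state, which rewinds along the path, prevents an equilibrium between running and resetting.

**Lemma 6.** *There is an integer cost $0\le\Psi\le(rL)^{O(1)}$ satisfying (C3).*

*Proof.* Put $E=40L+20r+6$ and $A=100r^2(E+2)^2$. Let $\iota(w_c)=c$, and let $\iota=0$ off the path. Define

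$$\begin{aligned}\Psi(x,0,0)&=2A\,o(x), &\Psi(x,1,0)&=A\,o(x)+40\,\iota(x)+3,\\ \Psi(x,0,1)&=10A, &\Psi(x,1,1)&=20\,\|x-w_0\|_1+6.\end{aligned}$$

Fix a $1$-stable profile. Write $\beta_i=\mathbb P(b_i=1)$, $\theta=\mathbb E\,o(x)$ and $\psi_{b_1b_2}=\mathbb E_x\Psi(x,b_1,b_2)$.

*Step 1: $\beta_1<1$.* Suppose $\beta_1=1$. We first show that $x=w_0$ surely. This is immediate if $\beta_2=1$.

If $\beta_2<1$, stability gives $\psi_{10}\le\psi_{11}+1$, while the definitions give $\psi_{10}-3\ge2(\psi_{11}-6)$. Both expectations are therefore at most $11$. Any action that disagrees with $w_0$ has conditional cost at least $26$, so no such action is used.

Given $x=w_0$, the second control player saves $3$ by playing $0$, so $\beta_2=0$. The first control player then saves $3$ by playing $0$, a contradiction.

*Step 2: $x$ sits at some $c$.* The action $b_1=0$ is used, so

$$(1-\beta_2)(\psi_{00}-\psi_{10})+\beta_2(10A-\psi_{11})\le1.$$

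Also $\psi_{00}-\psi_{10}\ge A\theta-E$. These inequalities give $\beta_2\le1/8$ and $\theta\le(E+2)/A$.

Up to a constant, the cost faced by the $x$-players is

$$F(x)=A'o(x)+40\beta_1(1-\beta_2)\,\iota(x)+20\beta_1\beta_2\|x-w_0\|_1,$$

where $A'=(1-\beta_2)(2-\beta_1)A\ge A/2$. The sum of the last two terms lies in $[0,E]$. Hence the law of $x$ is $\eta$-stable for $o$, with $\eta=2(E+1)/A$. By Lemma 4 it sits at some $c$, and $A\theta\le A\eta^2<1$.

*Step 3: both control actions are $0$.* Suppose $\beta_2>0$. Then

$$\beta_1(\psi_{11}-\psi_{10})+(1-\beta_1)(10A-\psi_{00})\le1. \tag{7}$$

Since $\psi_{00},\psi_{10}\le2A$, this forces $\beta_1\ge1/2$. Along a path edge directed toward $w_0$, the cost $F$ then falls by at least $\beta_1(40-60\beta_2)>1$. Along an edge of $Q_c$ leaving the corner, it falls by at least $A/2-E>1$. By Lemma 5, $x=w_0$ surely. The left side of (7) is then at least $3$, a contradiction.

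So $\beta_2=0$. Finally, $\psi_{10}-\psi_{00}\ge3-A\theta>1$ gives $\beta_1=0$. □

### C. The Equilibrium

**Lemma 7.** *Suppose $a_1,\dots,a_k$ share the table of a route $v$. Then the game (5) has exactly one $1/2$-stable profile for $-\phi$. This profile is pure, it is the unique Nash equilibrium, and its location counters read $\sigma v_T$.*

*Proof.* Let $p$ be $1/2$-stable. Idle players surely play $0$.

*Step 1: the counters.* The function $V$ varies by at most $K_3-1$, so the restriction of $p$ to each counter is $1$-stable for $\Psi$. By (C3), the control actions are $0$ and each counter sits at some index. Collect these indices in $\xi^*=(h^*,s^*)$, and let $Q$ be the product of the corresponding boxes. Throughout $Q$, the vectors $\xi,\xi^1,\dots,\xi^k$ are within $\kappa$ of $\xi^*$ in the maximum norm.

*Step 2: the registers.* Fix a parity $\pi$.

Suppose first that a cell $e$ of this parity has $\mathrm{dist}(\xi^*,e)\le13\kappa$. Throughout $Q$, the target of $R_{j,\pi}$ is then $a_j(e)$. By (4), these registers can be consulted only about $e$. When they are consulted, $\mathrm{dist}(\xi^j,e)\le10\kappa$, so each wrong bit is charged $K_2$. This exceeds any change in $K_1\hat H$ by at least $1$. When they are not consulted, they do not affect $\hat H$. Correcting a wrong bit thus always gains at least $1$, so these registers surely hold their targets.

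Suppose instead that there is no such cell. Throughout $Q$, every cell of parity $\pi$ is then farther than $12\kappa$ from $\xi$ and from each $\xi^j$. These registers are never consulted, and each wrong bit is charged $1$.

Consequently, for counter actions in $Q$ and other actions in the support of $p$,

$$K_1H(\xi)-2k\mu\le V\le K_1H(\xi).$$

A step along a counter's path within $Q$ that raises $H$ by at least $1$ therefore raises $\phi$ by at least $1$. A step from a corner to the path also raises $\phi$ by at least $1$, by (C3) and the choice of $K_3$. We may thus apply Lemma 5 to any counter, with $\eta=1/2$ and with $F$ the expectation of $-\phi$ over all other players. It suffices to check that its path steps raise $H$.

*Step 3: the position.* On $Q$, each difference $s_i-\gamma_i(h)$ is within $2\kappa$ of its value at $\xi^*$. There are three cases.

(a) Suppose $\mathrm{gap}(\xi^*)>6\kappa$. Then $\mathrm{gap}>4\kappa$ on $Q$, so $H+Mh\in[-(M-1),0]$. Lowering the clock by one raises $H$ by at least $1$. By Lemma 5, the clock is surely at $0$. There $H=-\|s\|_1$, so Lemma 5 places every location counter at $0$. Then $\mathrm{gap}(\xi^*)=0$, a contradiction.

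(b) Suppose $2\kappa<\mathrm{gap}(\xi^*)\le6\kappa$. Choose $i$ with $|s_i^*-\gamma_i(h^*)|>2\kappa$. On $Q$ we have $\mathrm{gap}\le8\kappa$, and $s_i-\gamma_i(h)$ is nonzero with constant sign. A step of $s_i$ toward $\gamma_i(h^*)$ lowers $\|s-\gamma(h)\|_1$ by one and does not increase the gap. It therefore raises $H$ by at least $1$. Lemma 5 gives $s_i^*=\gamma_i(h^*)$, a contradiction.

(c) Hence $\mathrm{gap}(\xi^*)\le2\kappa$, and the first line of (3) applies throughout $Q$. Raising the clock by one raises $H$ by at least $M-1$, so the clock is surely at $L_0$. Applying Lemma 5 once more places the location counters surely at $\gamma(L_0)=\sigma v_T$.

All counter actions are now determined, and so are all targets. The registers in the first case of Step 2 hold their targets. Those in the second case do too, since they are not consulted and each wrong bit costs $1$. Thus $p$ is one specific pure profile. Nash equilibria exist and are $1/2$-stable, which completes the proof. □

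## VII. Conclusions

Distributed learning in potential games can be inexpensive in each round, but its total worst-case cost is at least $2^{n/3-o(n)}$ bits on every network. This is exponentially more than any division into two teams requires. The exponent is optimal for quantum messages without prior entanglement. For classical messages the gap between $1/3$ and $1/2$ remains open, and a nearly linear lower bound for multiparty unique disjointness would close it.
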